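# How often the minimal time can jump for parabolic control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear parabolic systems with box constraints and a ball as target, we study the radii at which the minimal time jumps or the optimality conditions are abnormal. On every compact interval of positive times on which the minimal distance is positive, this distance is of class $C^{1,1}$, and the associated exceptional radii have upper Minkowski dimension at most $1/2$. Both statements are sharp. Every positive $C^{1,1}$ function on such an interval is the minimal distance of a system with three states and a continuum of inputs. For the Dirichlet heat equation on any bounded domain, controlled on a smooth interior region, the dimension of the set of jumps can be arbitrarily close to $1/2$. These examples have smooth data and a continuous control bound that is arbitrarily close to a constant.

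## 1. Introduction

We are concerned with the dependence on the radius $r>0$ of the problem

$$
\text{Minimize } T\quad\text{subject to}\quad
\begin{cases}
\partial_t y+Ay=Bu \ \text{ in }(0,T),\quad y(0)=y_0,\\
u_a\le u(t)\le u_b \ \text{ for a.e. } t\in(0,T),\\
\|y(T)-y_d\|\le r .
\end{cases}
\tag{$P_r$}
$$

Let $\mathcal T(r)$ be its optimal value, and let $D(T)$ be the smallest distance $\|y(T)-y_d\|$ attainable at time $T$. Bonifacius and Kunisch [2] solve $(P_r)$ by applying Newton's method to $D(T)=r$. In their notation, $\delta(T)=D(T)-\delta_0$ and $T(\delta)=\mathcal T(\delta_0+\delta)$.

Their analysis uses three properties. The function $\mathcal T$ must have no jumps [2, Theorem 3.1]. The derivative $D'$ must not vanish at the optimal time, which means that the optimality conditions hold in qualified form [2, Proposition 6.2]. For quadratic convergence, $D'$ must be Lipschitz continuous. A bound of this type is derived in [2, Corollary 5.11] from a structural assumption on the adjoint state. The first and third properties are discussed among the open problems of [2, Section 8].

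As observed in [2, Section 3], the monotone function $\mathcal T$ has at most countably many jumps, but the algorithm needs a whole neighborhood without jumps. This raises a quantitative question: *how large can the set of radii within distance $\varepsilon$ of a jump be?* Monotonicity gives no bound, since the jumps of a monotone function may be dense.

We answer this question on compact intervals of positive times on which $D>0$. There, $D'$ is always Lipschitz continuous, and the set in question has measure $o(\varepsilon^{1/2})$; see Theorem 3.1. The main purpose of this article is to show that these results are optimal.

* **The abstract class.** Every positive $C^{1,1}$ function on such an interval is a minimal distance function (Theorem 4.1). This yields an exact description of the possible sets of jumps (Corollary 4.2).
* **The heat equation.** Fix any bounded domain and any smooth interior control region. There are smooth data for which every $r$ slightly below a certain $r_0$ lies within $(r_0-r)^{2-\kappa}$ of a jump, with $\kappa>0$ as small as we like (Theorem 5.1). Hence the exponent $1/2$ cannot be increased. The constraint is $0\le u\le u_b$, where $u_b$ is continuous, is uniformly close to $1$, and equals $1$ outside a prescribed small ball.

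The second result is the harder one, because the heat equation smooths. Informally, $D''$ contains an integral of $u_b$ over the switching surface of the optimal control. Since this surface moves, oscillations of $u_b$ are averaged out. We construct a switching surface that stands still to high order at one point, and at the same time we make $D$ flat to high order. The feedback of the control on the adjoint state destroys both properties. We restore them by small changes of $u_b$ near folds of the switching surface, where the time derivatives of the adjoint state are infinitely sensitive to the bound.

We now describe related work. Conditions that ensure Lipschitz stability of the minimal time and qualified optimality conditions are given in [3] and [2, Propositions 3.6 and 4.3]. The error analysis in [4] assumes qualified optimality conditions. For the related equivalence with minimal norm problems, see [10]. Differentiability of value functions of unregularized parabolic problems is studied in [7] under growth conditions. Christof [6] constructs a different pathology, namely a distance-optimal boundary control with infinitely many switching points. To our knowledge, the size of the set of exceptional radii has not been determined before.

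The upper bound combines two known ideas: Lipschitz stability of optimizers under quadratic growth [5, Section 4.4], and quantitative forms of Sard's theorem [9, 12]. The description of critical values of functions of one variable through sums over gaps is due to Bates and Norton [1], and we reprove the case that we need. Our contribution lies in realizing the extremal behavior by control systems.

Section 2 fixes the setting, and Section 3 contains the upper bounds. The two constructions are carried out in Sections 4 and 5. Section 6 lists the questions that remain.

## 2. Notation and main assumptions

We work in the framework of [2]. The inner product and norm of $H$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$, and *smooth* means $C^\infty$.

**Assumption 2.1.** The real Hilbert spaces $V\hookrightarrow_c H\hookrightarrow V^*$ form a Gelfand triple, and $A\in\mathcal L(V,V^*)$ satisfies Gårding's inequality. Moreover, $\omega$ is a finite measure space, $B\in\mathcal L(L^2(\omega),V^*)$, $u_a,u_b\in L^\infty(\omega)$ with $u_a<u_b$, and $y_0,y_d\in H$.

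Set $U_{ad}=\{v\in L^2(\omega): u_a\le v\le u_b\}$. The operator $-A$ generates an analytic semigroup on $V^*$, and $s\mapsto e^{-sA}\in\mathcal L(V^*,V)$ is smooth for $s>0$. With $v(s)=u(T-s)$, the attainable residuals $y(T)-y_d$ form the set

$$
\mathcal R(T)=\Big\{e^{-TA}y_0-y_d+\int_0^Te^{-sA}Bv(s)\,ds\;:\;v(s)\in U_{ad}\text{ a.e.}\Big\}.
$$

It is convex and weakly compact in $H$. Let $p_T$ be its element of least norm, and put

$$
D(T)=\|p_T\|,\qquad F(T)=\tfrac12D(T)^2,\qquad \mathcal T(r)=\inf\{T\ge0:D(T)\le r\}.
$$

The energy estimate shows that $D$ is continuous at $0$. By Proposition 3.2 below, $D$ is continuous on $(0,\infty)$ and differentiable wherever it is positive.

A radius $r$ is *admissible* if $0<r<D(0)$ and $\mathcal T(r)<\infty$. In this case $\mathcal T(r)>0$ and $D(\mathcal T(r))=r$. For a compact interval $I\subset(0,\infty)$ we consider three sets of admissible radii with $\mathcal T(r)\in I$:

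* the *abnormal radii* $\mathcal A(I)$, for which $D'(\mathcal T(r))=0$;
* the *jump radii* $\mathcal J(I)$, for which $\lim_{r'\uparrow r}\mathcal T(r')>\mathcal T(r)$;
* the set $\mathcal S(I,\varepsilon)$ of radii for which $D(T)=r$ has a second solution $T\in I$ with $0<T-\mathcal T(r)\le\varepsilon$.

An admissible $r$ is a jump radius if and only if $D\ge r$ on a neighborhood of $\mathcal T(r)$. Hence $\mathcal J(I)\subset\mathcal A(I)$. For $r\in\mathcal S(I,\varepsilon)$, a root-finding method started within distance $\varepsilon$ of the optimal time can stop at a time that is not optimal.

For $S\subset\mathbb R$, let $|S|$ be its outer Lebesgue measure and $S_\varepsilon$ its open $\varepsilon$-neighborhood. The upper and lower Minkowski dimensions of a bounded set $S$ are the upper and lower limits of $1-\log|S_\varepsilon|/\log\varepsilon$ as $\varepsilon\to0$. Finally,

$$
\mathcal V(S)=\sup\Big\{\sum_{i=1}^n\sqrt{r_{i-1}-r_i}\;:\;r_0>\dots>r_n,\ r_i\in S\Big\}.
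$$

## 3. Regularity of the minimal distance and upper bounds

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $I\subset(0,\infty)$ be a compact interval on which $D>0$. Then $D\in C^{1,1}(I)$. If $L$ is a Lipschitz constant of $D'$ on $I$, then*

$$
\mathcal V(\mathcal A(I))\le\tfrac12\sqrt L\,|I|,\qquad |\mathcal A(I)_\varepsilon|=o(\varepsilon^{1/2}),\qquad |\mathcal S(I,\varepsilon)|\le L|I|\,\varepsilon .
$$

*In particular, $\mathcal A(I)$ and $\mathcal J(I)$ have upper Minkowski dimension at most $1/2$.*

We begin with the regularity.

**Proposition 3.2.** *The function $F$ belongs to $C^{1,1}_{\rm loc}(0,\infty)$.*

*Proof.* Put $G(T,p)=\min_{z\in\mathcal R(T)}(z,p)-\frac12\|p\|^2$. Testing with $z=p_T$, and using the variational inequality for $p_T$, we get

$$
G(T,p)\le F(T)-\tfrac12\|p-p_T\|^2,\qquad G(T,p_T)=F(T).
\tag{3.1}
$$

The minimum in $G$ can be taken pointwise in $s$. Hence, for $0<T'<T$,

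$$
G(T,p)-G(T',p)=\int_{T'}^Th(s,p)\,ds,\qquad h(s,p)=\min_{v\in U_{ad}}\big(e^{-sA}Bv-Ae^{-sA}y_0,\,p\big).
$$

For $s,s'$ in a compact subset of $(0,\infty)$ we have

$$
|h(s,p)-h(s',p')|\le C\big(\|p-p'\|+|s-s'|\,\|p\|\big).
$$

With $\Delta=\|p_T-p_{T'}\|$, it follows from (3.1) that

$$
\int_{T'}^Th(s,p_{T'})\,ds+\tfrac12\Delta^2\le F(T)-F(T')\le\int_{T'}^Th(s,p_T)\,ds-\tfrac12\Delta^2 .
$$

Comparing the outer terms gives $\Delta^2\le C(T-T')\Delta$, so $T\mapsto p_T$ is locally Lipschitz. The same inequalities then give $F'(T)=h(T,p_T)$, which is locally Lipschitz. ∎

*Proof of Theorem 3.1.* Since $D=\sqrt{2F}>0$ on $I$, we have $D\in C^{1,1}(I)$. Let $r_0>\dots>r_n$ belong to $\mathcal A(I)$. The times $T_i=\mathcal T(r_i)$ increase and $D'(T_i)=0$, so

$$
r_{i-1}-r_i\le\int_{T_{i-1}}^{T_i}L\min\{T-T_{i-1},T_i-T\}\,dT=\tfrac L4(T_i-T_{i-1})^2 .
$$

This proves the bound on $\mathcal V$, which also holds for the closure $K$ of $\mathcal A(I)$. An $\varepsilon$-separated subset of $K$ therefore has $O(\varepsilon^{-1/2})$ points, so $K$ is a null set. The lengths $g_i$ of its gaps, that is, of its bounded complementary intervals, satisfy $\sum\sqrt{g_i}<\infty$. Now

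$$
|K_\varepsilon|\le2\varepsilon+\sum_i\min\{g_i,2\varepsilon\}=o(\varepsilon^{1/2})
$$

by dominated convergence, since $\min\{g_i,2\varepsilon\}\le\sqrt{2\varepsilon g_i}$.

Finally, Rolle's theorem shows that $\mathcal S(I,\varepsilon)$ lies in the image under $D$ of $\{T\in I:|D'(T)|\le L\varepsilon\}$. This image has measure at most $L|I|\varepsilon$. ∎

**Remark 3.3.** Theorem 3.1 answers the regularity questions in [2, Section 8, (ii) and (iii)]. For every admissible radius that is not abnormal, Newton's method for $D(T)=r$ converges locally q-quadratically to $\mathcal T(r)$. Neither unique continuation nor a structural assumption is needed.

## 4. Realization of prescribed value functions

The regularity statement of Theorem 3.1 has an exact converse.

**Theorem 4.1.** *Let $0<a<b$, and let $\phi\in C^{1,1}([a,b])$ be positive. There is a system satisfying Assumption 2.1, with $V=H=\mathbb R^3$ and $\omega$ an interval, for which $D=\phi$ on $[a,b]$. If $\phi'(a)\le0$, one can also arrange that $D>\phi(a)$ on $[0,a)$.*

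*Proof.* *Step 1: Reduction to a planar problem.* Choose $\mu>0$ so large that

$$
\epsilon(T)=2\phi(a)e^{-\mu(T-a/2)}
$$

is smaller than $\phi$ on $[a,b]$. Extend $\phi$ to $[a/2,a]$ by $\phi(a)+\phi'(a)(T-a)+C(T-a)^2$, with $C>0$ so large that $\phi>\epsilon$ there as well. On $\omega=[1/b,2/a]$ define

$$
\Gamma(x)=\big(x,\;x\,\epsilon(1/x)\big),\qquad \psi(x)=x\sqrt{\phi(1/x)^2-\epsilon(1/x)^2}.
$$

The function $\psi$ is positive and of class $C^{1,1}$.

For a large parameter $\Lambda$, take

$$
Ay=\mu y_3(0,\Lambda,1),\qquad y_0=(\Lambda,\Lambda\epsilon(0),\epsilon(0)),\qquad y_d=0.
$$

Suppose that $BU_{ad}=(-K)\times\{0\}$ for a compact convex set $K\subset\mathbb R^2$. Then $\mathcal R(T)=\big(\Lambda(1,\epsilon(T))-TK\big)\times\{\epsilon(T)\}$. Hence $D\ge\epsilon$ everywhere, and

$$
D(T)^2=\epsilon(T)^2+T^2\operatorname{dist}\big(\Lambda\Gamma(1/T),K\big)^2\qquad\text{for }T\in[a/2,b].
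$$

It suffices to achieve $\operatorname{dist}(\Lambda\Gamma(x),K)=\psi(x)$ on $\omega$. Indeed, then $D=\phi$ on $[a/2,b]$ and $D\ge2\phi(a)$ on $[0,a/2]$.

*Step 2: Construction of $K$.* The second derivative of $x\,\epsilon(1/x)$ is $x^{-3}\epsilon''(1/x)>0$. So the tangent angle $\alpha\in(-\pi/2,\pi/2)$ of $\Gamma$ satisfies $\alpha'>0$. Put

$$
\vartheta=\alpha+\arcsin\frac{\psi'}{\Lambda|\Gamma'|},\qquad
\mathbf t=(\cos\vartheta,\sin\vartheta),\qquad
\mathbf n=(\sin\vartheta,-\cos\vartheta),\qquad
z=\Lambda\Gamma-\psi\mathbf n .
$$

For large $\Lambda$, the function $\vartheta$ is Lipschitz, $|\vartheta|<\pi/2$, and $\vartheta'=\alpha'+O(1/\Lambda)$ is bounded below by a positive constant. Since $\Lambda\Gamma'\cdot\mathbf n=\psi'$ and $\mathbf n'=\vartheta'\mathbf t$, we have almost everywhere, again for large $\Lambda$,

$$
z'=\rho\,\mathbf t,\qquad \rho=\Lambda|\Gamma'|\cos(\vartheta-\alpha)-\psi\vartheta'\ge1 .
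$$

Let $Bu=\big(-\int_\omega u\,z'\,dx,\;0\big)$. The values of $z'$ span $\mathbb R^2$, so there is a bounded $u_a$ with $\int_\omega u_az'\,dx=z(1/b)$. With $u_b=u_a+1$ we obtain

$$
K=\Big\{z(1/b)+\int_\omega v\,z'\,dx\;:\;0\le v\le1\Big\}.
$$

The number $\mathbf n(x)\cdot z'(\tilde x)=\rho(\tilde x)\sin(\vartheta(x)-\vartheta(\tilde x))$ has the sign of $x-\tilde x$. Thus $z(x)\in K$ maximizes the inner product with $\mathbf n(x)$ over $K$. Consequently, $z(x)$ is the point of $K$ nearest to $\Lambda\Gamma(x)=z(x)+\psi(x)\mathbf n(x)$, and the distance is $\psi(x)$. ∎

In these examples $B$ is bounded on $L^1(\omega)$. For $T\in[a,b]$, the switching function is independent of time and bounded below in modulus by $c|\tilde x-1/T|$. So even the structural assumption of [2, Section 5.3] gives no regularity beyond $C^{1,1}$.

**Corollary 4.2.** *Let $K\subset(0,\infty)$ be nonempty and compact, and let $S\subset K$ be at most countable. The following are equivalent.*

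1. *$\mathcal V(K)<\infty$.*
2. *There are a system satisfying Assumption 2.1 and a compact interval $I\subset(0,\infty)$, with $D>0$ on $I$, such that $\mathcal A(I)=K$ and $\mathcal J(I)=S$.*

*In particular, a nonempty countable set $S$ with compact closure in $(0,\infty)$ is such a set of jump radii if and only if $\mathcal V(S)<\infty$.*

*Proof.* Theorem 3.1 shows that 2 implies 1. Conversely, if $\mathcal V(K)<\infty$, then $K$ is null and its gap lengths satisfy $\sum\sqrt{g_i}<\infty$. Assign an open time interval of length $\sqrt{g_i}$ to the $i$-th gap, and one of length $2^{-j}$ to the $j$-th point of $S$. Let each interval start at $2$ plus the total length assigned to larger radii. These intervals are disjoint and fill some $[2,c]$ up to a null set.

Let $O$ be the union of the intervals assigned to gaps. Define $\phi$ on $[2,c]$ by

$$
\phi(2)=\max K,\qquad \phi'=-4\operatorname{dist}(\cdot,\mathbb R\setminus O).
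$$

The function $\phi$ drops by $g_i$ on the $i$-th gap interval. Since $K$ is null, it maps that interval onto the gap, and on the interval assigned to $r\in S$ it equals $r$. Extend $\phi$ by $\max K+(2-T)^2$ to $[1,2]$, and by $\min K-(T-c)^2$ slightly beyond $c$.

The resulting function is positive, nonincreasing and $C^{1,1}$. Its critical values are the points of $K$, and its level set is a nondegenerate interval exactly at the points of $S$. Now apply Theorem 4.1. For the last assertion, take $K=\overline S$. ∎

## 5. The heat equation with distributed control

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be bounded, open and connected. Let $\omega$ be a nonempty open set with smooth boundary and $\overline\omega\subset\Omega$. We take $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, $A=-\Delta$ and $u_a=0$, and $B$ is the extension by zero.

**Theorem 5.1.** *Let $\omega_0\subset\omega$ be an open ball, $T_0>0$ and $0<\kappa<1$. There are $y_0,y_d\in\bigcap_j\operatorname{dom}(A^j)$ and a continuous function $u_b$, smooth except at one point, with*

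$$
|u_b-1|<\kappa\ \text{ in }\omega,\qquad u_b=1\ \text{ in }\omega\setminus\omega_0,
$$

*such that the following holds. The radius $r_0=D(T_0)$ is positive, and $\mathcal T(r)\to T_0=\mathcal T(r_0)$ as $r\uparrow r_0$. For every $r<r_0$ sufficiently close to $r_0$,*

1. *there is a jump radius $r'$ with $0\le r-r'<(r_0-r)^{2-\kappa}$;*
2. *the equation $D(T)=r$ has a solution with $0<T-\mathcal T(r)<(r_0-r)^{1-\kappa}$.*

If $I$ contains $T_0$ in its interior, it follows for all small $\varepsilon$ that

$$
|\mathcal J(I)_\varepsilon|\ge\varepsilon^{1/(2-\kappa)},\qquad |\mathcal S(I,\varepsilon)|\ge\varepsilon^{1/(1-\kappa)} .
$$

Thus $\mathcal J(I)$ has lower Minkowski dimension at least $(1-\kappa)/(2-\kappa)$. Neither power of $\varepsilon$ in Theorem 3.1 can be improved for the heat equation.

The proof occupies the rest of this section. We assume that $\omega_0$ is centered at $0$, and we write $x=(x_1,x')$. Fix even integers $m\ge4$ and $M\in\{m+d+2,\,m+d+3\}$ with

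$$
\frac{m-1}{M+1}>1-\kappa .
\tag{5.1}
$$

Throughout, $s_0=T_0/2$, $\sigma=s-s_0$ and $t=T-T_0$.

### 5.1. Comparison and interpolation

Let $k(s,x)\in H$ be the Dirichlet heat kernel with pole $x$. It is a smooth $H$-valued function on $(0,\infty)\times\Omega$. For $p\in H$ put

$$
\hat p(s,x)=(k(s,x),p)=(e^{-sA}p)(x).
$$

This is the adjoint state with terminal value $p$, written in reversed time. Let $\mathcal E$ be the space of finite linear combinations of eigenfunctions of $A$. Its elements are bounded and real analytic in $\Omega$.

We also need auxiliary bounds $0\le v(s,x)\le w(s,x)$ that depend on $s$. For bounded $w\ge0$, let $F_w$ be the corresponding version of $F$.

**Lemma 5.2.** *Suppose that*

$$
p=e^{-TA}y_0-y_d+\int_0^T\!\!\int_\omega w\,\mathbf 1_{\{\hat p<0\}}\,k\,dx\,ds .
\tag{5.2}
$$

*Then $F_w(T)=\frac12\|p\|^2$. If $\tilde w\ge0$ is another bound and $g=\int_0^T\!\int_\omega(\tilde w-w)\mathbf 1_{\{\hat p<0\}}k\,dx\,ds$, then*

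$$
0\le F_{\tilde w}(T)-F_w(T)-(p,g)\le\tfrac12\|g\|^2 .
$$

*Proof.* The residual $p+g$ is attainable under $\tilde w$, and it minimizes $(z,p)$ among all attainable $z$. Since $\frac12\|z\|^2\ge(z,p)-\frac12\|p\|^2$, we obtain

$$
\tfrac12\|p\|^2+(p,g)\le F_{\tilde w}(T)\le\tfrac12\|p+g\|^2.
$$

The choice $\tilde w=w$ gives the first claim, and the second follows. ∎

**Lemma 5.3.** *The vectors $\partial_x^\alpha k(z)$, where $z\in(0,\infty)\times\Omega$ and $\alpha\in\mathbb N_0^d$, are linearly independent modulo $\mathcal E$.*

*Consequently, one can prescribe finitely many values $\partial_x^\alpha\hat q(z)$, together with the inner products of $q$ with finitely many independent elements of $\mathcal E$. This is possible with $q\in\mathcal E$, and also with $q\in C_c^\infty(O)$ for any nonempty open $O\subset\Omega$.*

*Proof.* Suppose that a nontrivial finite sum $\sum c_{i\alpha}\partial_x^\alpha k(s_i,x^i)$ equals $\psi\in\mathcal E$. Let $\underline s$ be the least $s_i$ that occurs with a nonzero coefficient. For $\varphi\in C_c^\infty(\Omega)$ and $s>0$, pairing with $e^{-sA}\varphi$ gives

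$$
\sum c_{i\alpha}\,\partial_x^\alpha\hat\varphi(s+s_i,x^i)=(e^{-sA}\psi,\varphi).
$$

Both sides are analytic for $s>-\underline s$, so the identity extends to these $s$. Let $s\downarrow-\underline s$, and use that $\hat\varphi(s',\cdot)\to\varphi$ in $C^\infty(\Omega)$ as $s'\downarrow0$. We find

$$
\Big|\sum_{s_i=\underline s}c_{i\alpha}\partial^\alpha\varphi(x^i)\Big|\le C\|\varphi\| .
$$

This is impossible for a nonzero distribution with finite support.

For the second assertion, note that a linear combination of the vectors in question is real analytic in $\Omega$. It therefore vanishes if it is orthogonal to $C_c^\infty(O)$. It also vanishes if it is orthogonal to the dense space $\mathcal E$. So the prescribed functionals are independent on both spaces. ∎

### 5.2. Reference data

Put $x^0=0$, $z_0=(s_0,0)$, $m_0=m$, and

$$
E=\operatorname{span}\{\partial_x^\alpha k(z_0):|\alpha|\le2m\}.
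$$

We have $\partial_s\hat p=\Delta\hat p$. Hence, if $p\perp E$, all space-time derivatives of $\hat p$ of order at most $m$ vanish at $z_0$.

For $\psi\ne0$, the analytic function $\hat\psi(s_0,\cdot)$ does not vanish identically on $\omega_0\setminus\{0\}$. As $E$ is finite-dimensional, there are distinct points $z_l=(s_0,x^l)$, $1\le l\le\bar l$, with $x^l\in\omega_0\setminus\{0\}$, such that

$$
\psi\in E,\quad \hat\psi(z_1)=\dots=\hat\psi(z_{\bar l})=0\quad\Longrightarrow\quad\psi=0 .
\tag{5.3}
$$

Set $m_l=2$ for $l\ge1$. These points will be folds of the switching surface.

**Proposition 5.4.** *There are $y_0\in\mathcal E$, $y_d\in\mathcal E+C_c^\infty(\Omega)$ and $s_*\in(0,s_0)$ such that $f(T)=e^{-TA}y_0-y_d$, $q=f(T_0)$ and $F_0=\frac12\|f\|^2$ have the following properties.*

*(a) For $0\le l\le\bar l$,*

$$
\widehat{f(T)}(s,x^l+x)=x_1-t+\sigma^{m_l}+O\big(|(t,\sigma,x)|^{m_l+1}\big).
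$$

*(b) The vectors $f'(T_0),\dots,f^{(M)}(T_0)\in\mathcal E$ are linearly independent, and $-Ct^M\le F_0'(T)\le-t^M$ on $[0,T_0+1]$.*

*(c) $\hat q>1/2$ on $[0,s_*]\times\overline\omega$.*

*(d) Zero is a regular value of the restriction of $\hat q$ to each of $(0,T_0)\times\omega$, $(0,T_0)\times\partial\omega$, $\{T_0\}\times\omega$ and $\{T_0\}\times\partial\omega$.*

*(e) For $0\le l\le\bar l$, the zeros of $\hat q(\cdot,x^l)$ in $(0,T_0]\setminus\{s_0\}$ are simple and different from $T_0$.*

On a zero-dimensional set, (d) means that $\hat q$ has no zero.

*Proof.* *Step 1: The initial state.* By Lemma 5.3 we can choose $y_0\in\mathcal E$ such that, for each $l$, the Taylor polynomial of order $2m_l$ of $x\mapsto\hat y_0(T_0+s_0,x^l+x)$ is $-x_1^2/2$. These interpolation conditions are solvable, for arbitrary right-hand sides, within a fixed finite sum of eigenspaces. We may therefore add eigenfunctions from $M+1$ further eigenspaces and then correct the conditions. Thus $y_0=\sum_i\varphi_i$, with at least $M+1$ nonzero eigenfunctions $\varphi_i$ whose eigenvalues $\lambda_i>0$ are distinct.

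A Vandermonde determinant gives the independence in (b). The heat equation gives

$$
\hat y_0(T+s,x^l+x)-\hat y_0(T_0+s,x^l+x)=-t+O\big(|(t,\sigma,x)|^{m_l+1}\big).
\tag{5.4}
$$

*Step 2: The target.* We choose $q\in C_c^\infty(\Omega)$ and set $y_d=e^{-T_0A}y_0-q$. We require the Taylor polynomial of order $2m_l$ of $x\mapsto\hat q(s_0,x^l+x)$ to be

$$
x_1+\frac{m_l!}{(2m_l)!}\,x_1^{2m_l}.
$$

By the heat equation, $\hat q(s,x^l+x)=x_1+\sigma^{m_l}+O(|(\sigma,x)|^{m_l+1})$. Together with (5.4), this gives (a).

Next,

$$
F_0'(T)=X_0(T)-\sum_i\lambda_i(\varphi_i,q)e^{-\lambda_iT},
$$

where $X_0$ is smooth and independent of $q$. A nonzero combination of $M+1$ distinct real exponentials has at most $M$ real zeros, counted with multiplicity. Hence there are combinations $X_1,X_2$ of $M+1$ of the functions $e^{-\lambda_iT}$ with

$$
X_0+X_1=O(t^M),\qquad X_2=t^M+O(t^{M+1}),
$$

and $X_2>0$ for $t\ne0$. We prescribe the numbers $(\varphi_i,q)$ so that $F_0'=X_0+X_1-C_1X_2$. For large $C_1$ this gives (b).

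Let $O$ be a ball with $\overline O\subset\Omega\setminus\overline\omega$. Start from a test function equal to $1$ near $\overline\omega$. By Lemma 5.3, all the prescribed conditions can be met by adding an element of $C_c^\infty(O)$. Then $q=1$ near $\overline\omega$, and (c) holds for small $s_*$.

*Step 3: Transversality.* Let $X\subset C_c^\infty(O)$ be the common kernel of the prescribed functionals. Choose small open boxes around the $z_l$, on whose closures $\partial_1\hat q>0$ and $\partial_s^{m_l}\hat q>0$. We take them inside $(s_*,T_0)\times\omega$, and so small that each meets only one of the lines $x=x^l$. Inside these boxes (d) and (e) hold, and they persist under small perturbations of $q$ from $X$.

The remainder of $[s_*,T_0]\times\overline\omega$ is compact. By Lemma 5.3, for each of its points $z$ there is $\psi\in X$ with $\hat\psi(z)\ne0$. A single finite-dimensional subspace $X'\subset X$ thus has this property at all points of a neighborhood of the remainder. Apply the parametric transversality theorem [8, Chapter 2, §3] in that neighborhood to the manifolds in (d), the lines $x=x^l$, and the points $(T_0,x^l)$. It shows that zero is a regular value of each restriction of $\hat q+\hat\psi$ for almost every $\psi\in X'$. Adding a small such $\psi$ to $q$ completes the proof. ∎

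Fix $\sigma_0>0$ so small that $[s_0-\sigma_0,s_0+\sigma_0]$ lies in $(s_*,T_0)$ and contains no zero of any $\hat q(\cdot,x^l)$ other than $s_0$. We also require

$$
\big|\widehat{f(T)}(s,x)-(x_1-t+\sigma^m)\big|\le\tfrac14\big(|t|+|x|+\sigma^m\big)\qquad\text{for }|t|,|\sigma|,|x|\le\sigma_0 .
\tag{5.5}
$$

### 5.3. Compensating the influence of the control

For $x\in\omega$ define

$$
n(T,p,x)=\int_{s_*}^T\mathbf 1_{\{\hat p(s,x)<0\}}\,k(s,x)\,ds .
$$

Let $n^\circ(T,p,x)$ be the same integral with the interval $|\sigma|\le\sigma_0$ removed. Call $x$ *simple* if all zeros of $\hat q(\cdot,x)$ in $[s_*,T_0]$ are simple and different from $T_0$. The simple points in $\omega_0$ form an open set $\omega_1$.

**Lemma 5.5.** *The map $n$ is smooth near $(T_0,q,x)$ for every simple $x$. The map $n^\circ$ is smooth near $(T_0,q,x^l)$ for $0\le l\le\bar l$. The map $(T,p)\mapsto\int_\omega n(T,p,x)\,dx$ is smooth near $(T_0,q)\in\mathbb R\times H$.*

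*Proof.* Simple zeros depend smoothly on $(p,x)$, by the implicit function theorem. With Proposition 5.4(c) and (e), this proves the first two claims.

For the third, use a partition of unity on $[s_*,T_0]\times\overline\omega$ and flatten $\partial\omega$ locally. Pieces on which $\hat q\ne0$ contribute smooth terms. At a zero of $\hat q$, property (d) gives a coordinate direction that is tangent to the stratum containing the zero and along which $\hat q$ has nonzero derivative. Replace that coordinate by $\hat p$. This change of variables depends smoothly on $p$, and it preserves those of the constraints $x\in\omega$ and $s<T$ that are locally active. The piece becomes an integral of a smooth, compactly supported integrand over a product of intervals whose finite endpoints are $0$ or $T$. It is therefore smooth in $(T,p)$. ∎

Let $\Pi$ be the orthogonal projection onto $E$, and let $Y=E^{m+1}\times\mathbb R^M$. For a smooth curve $p(\cdot)$ in $H$, the conditions we want to preserve are $\mathcal G[p]=0$, where

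$$
\mathcal G[p]=\Big(\big(\Pi(p-f)^{(j)}(T_0)\big)_{0\le j\le m},\ \big((\tfrac12\|p\|^2)^{(j)}(T_0)\big)_{1\le j\le M}\Big)\in Y .
$$

By Proposition 5.4(b), $\mathcal G[f]=0$. The linearization at $f$ is

$$
\mathcal L[h]=\Big(\big(\Pi h^{(j)}(T_0)\big)_{0\le j\le m},\ \big((f,h)^{(j)}(T_0)\big)_{1\le j\le M}\Big).
$$

The next lemma is the key step. It shows that any error in these conditions can be removed, to first order, with a change of the bound that is uniformly small.

**Lemma 5.6.** *Every element of $Y$ has the form*

$$
\mathcal L\Big[e^{-TA}\eta_0-\eta_d+\int_{\omega_1}\chi(x)\,n(T,f(T),x)\,dx\Big]
\tag{5.6}
$$

*with $\eta_0,\eta_d\in\mathcal E$, $\chi\in C_c^\infty(\omega_1)$ and $\|\chi\|_\infty<\kappa/2$.*

*Proof.* The elements of this form make up a convex set. If it is not all of $Y$, the inner product with some nonzero $((\psi_j),(\beta_j))\in Y$ is bounded above on it.

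Varying $\eta_d$ gives $\psi_0+\sum_j\beta_jf^{(j)}(T_0)=0$. By Lemma 5.3 and Proposition 5.4(b), $\psi_0$ and all $\beta_j$ vanish. Let $J\ge1$ be the largest index with $\psi_J\ne0$. If $J=1$, varying $\eta_0$ gives $\psi_1\perp Ae^{-T_0A}\mathcal E=\mathcal E$, which is impossible. So $J\ge2$. Varying $\chi$ now shows that the continuous function

$$
\Psi(x)=\sum_{j=1}^J\Big(\psi_j,\ \frac{d^j}{dT^j}\,n(T,f(T),x)\Big|_{T=T_0}\Big)
$$

is integrable on $\omega_1$. We show that it is not.

By (5.3) there is $l\ge1$ with $\hat\psi_J(z_l)\ne0$. Use Proposition 5.4(a) and the Morse lemma with parameters $(t,x)$. Near $(T_0,z_l)$ they give a smooth substitution $s=s(\varsigma,t,x)$, with $\partial_\varsigma s=1$ at the base point, such that

$$
\widehat{f(T)}(s,x)=\varsigma^2-\theta(t,x),\qquad\theta(t,x)=t-(x-x^l)_1+O\big(|(t,x-x^l)|^2\big).
$$

Points $x$ near $x^l$ with $\theta(0,x)>0$ belong to $\omega_1$. For $\theta>0$ we have $n(T,f(T),x)=\Xi(\sqrt\theta,t,x)$, where

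$$
\Xi(\rho,t,x)=n^\circ(T,f(T),x)+\int_{-\rho}^{\rho}k\big(s(\varsigma,t,x),x\big)\,\partial_\varsigma s\,d\varsigma .
$$

The map $\Xi$ is smooth, and $\partial_\rho\Xi(0,0,x^l)=2k(z_l)$.

Differentiate $j\ge1$ times in $t$. Apart from $\partial_\rho\Xi\cdot\partial_t^j\sqrt\theta$, every term in the chain rule is $O(\theta^{1-j})$. Hence, as $x\to x^l$ with $\theta(0,x)>0$,

$$
\Psi(x)=\theta(0,x)^{1/2-J}\big(C_J\,\hat\psi_J(z_l)+o(1)\big),\qquad C_J=2\prod_{i=0}^{J-1}\big(\tfrac12-i\big)\ne0 .
$$

Since $J\ge2$ and $\nabla_x\theta(0,x^l)\ne0$, this function is not integrable. This is the desired contradiction. ∎

We now switch on a control of small size $\gamma$. We also include a continuous perturbation $v$ of the bound, which for the moment acts only outside the interval $|\sigma|\le\sigma_0$.

**Proposition 5.7.** *There are $t_0,\gamma,\varepsilon_0,\nu_1>0$ and a closed ball $\mathcal B\subset\omega_0$ centered at $0$ with the following property. Let $v\in C(\mathcal B)$, extended by zero, satisfy $\|v\|_\infty\le\varepsilon_0$. Then there are $\eta_0,\eta_d\in\mathcal E$ and $\chi\in C_c^\infty(\omega_0)$, with $\|\chi\|_\infty+\varepsilon_0<\kappa$, such that the data $y_0+\gamma\eta_0$, $y_d+\gamma\eta_d$ and the bounds*

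$$
w=\gamma\big(1+\chi+v\,\mathbf 1_{\{|\sigma|>\sigma_0\}}\big),\qquad u_b=\gamma(1+\chi+v)
$$

*satisfy the following.*

*(a) For $|t|\le t_0$, equation (5.2) has a nonzero solution $p(T)$ that depends smoothly on $T$.*

*(b) The function $P(t,\sigma,x)=\widehat{p(T)}(s,x)$ satisfies*

$$
P=x_1-t+\sigma^m+O\big(|(t,\sigma,x)|^{m+1}\big).
$$

*For $|t|\le t_0$, $|\sigma|\le\sigma_0$ and $x\in\mathcal B$, the remainder is at most $\frac12(|t|+|x|+\sigma^m)$ in modulus.*

*(c) $-\nu_1t^M\le F_w'(T)\le-\frac12t^M$ for $|t|\le t_0$.*

*(d) $F_{u_b}(T)>F_{u_b}(T_0)$ for $0\le T\le T_0-t_0$.*

*Proof.* *Step 1: Solving $\mathcal G[p]=0$.* Take $\mathcal B$ of radius at most $\sigma_0$, and so small that $n^\circ$ is smooth near $\{(T_0,q)\}\times\mathcal B$. Lemma 5.6 provides $(\bar\eta_0,\bar\eta_d,\bar\chi)$, with $\|\bar\chi\|_\infty<\kappa/2$, for which (5.6) equals $-\mathcal L[\int_\omega n(T,f(T),x)\,dx]$. Choose a finite-dimensional space of triples $(\eta_0,\eta_d,\chi)$ that contains this one and is mapped onto $Y$ by (5.6). For triples in that space, consider

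$$
p=f(T)+\gamma\Big[e^{-TA}\eta_0-\eta_d+\int_\omega(1+\chi)\,n(T,p,x)\,dx+\int_{\mathcal B}v\,n^\circ(T,p,x)\,dx\Big].
\tag{5.7}
$$

By Lemma 5.5 and the implicit function theorem, (5.7) has a solution that is smooth in $(T,\gamma,v,\eta_0,\eta_d,\chi)$ near $(T_0,0,0,\bar\eta_0,\bar\eta_d,\bar\chi)$. It equals $f(T)$ for $\gamma=0$.

Consequently, $\gamma^{-1}\mathcal G[p]$ extends smoothly to $\gamma=0$. Its value there is $\mathcal L$ applied to the bracket in (5.7), with $p=f(T)$. At the base point this value is zero, and its derivative with respect to the triple is onto. A second application of the implicit function theorem gives a triple, depending smoothly on small $(\gamma,v)$, for which $\mathcal G[p]=0$.

*Step 2: Choice of the constants.* Fix $\varepsilon_0<\kappa/2$ and $t_0\le\min\{\sigma_0,1\}$ so small that $s_0+\sigma_0<T_0-t_0$ and the following holds for all small $\gamma$, uniformly in $\|v\|_\infty\le\varepsilon_0$. The triple stays bounded, $\|\chi\|_\infty<\kappa/2$, $\|f(T)-q\|_\infty\le1/4$ for $|t|\le t_0$, and

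$$
\|p-f\|_{C^{M+1}([T_0-t_0,T_0+t_0];H)}\le C\gamma .
\tag{5.8}
$$

We check that (a)–(d) hold once $\gamma>0$ is small, independently of $v$.

The semigroup is contractive on $L^\infty$, so (5.7) gives $\|p(T)-f(T)\|_\infty\le C\gamma\le1/4$. By Proposition 5.4(c), $\widehat{p(T)}>0$ on $(0,s_*]\times\overline\omega$. The truncation at $s_*$ is therefore immaterial, and (5.7) is (5.2). This proves (a).

By $\mathcal G[p]=0$ and (5.8),

$$
|P-\widehat{f(T)}|\le C\gamma\,|(t,\sigma,x)|^{m+1},\qquad |F_w'-F_0'|\le C\gamma\,t^M.
$$

Together with (5.5) and Proposition 5.4(a) and (b), this gives (b) and (c).

Finally, $\big|\sqrt{2F_{u_b}}-\|f\|\big|\le C\gamma$ on $[0,T_0]$, and $\|f\|$ is strictly decreasing there. This gives (d). ∎

### 5.4. The oscillating bound

Let $\zeta$ be a smooth function with integral $1$ and compact support in the unit ball of $\mathbb R^{d-1}$. For $d=1$, take $\zeta=1$ and omit all integrations in $x'$. Put $\beta=M+m-d\ge2m+2$ and

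$$
W(x)=x_1^\beta\,\zeta(x'/x_1)\cos\big(x_1^{1-m}\big)\ \text{ for }x_1>0,\qquad W(x)=0\ \text{ for }x_1\le0 .
$$

The function $W$ is supported in the cone $|x'|\le x_1$ and is smooth away from $0$. Moreover, $|\partial_1^jW|\le Cx_1^{\beta-jm}$ for $j\le2$ and $0<x_1\le1$. In particular, $\partial_1^2W$ is continuous and vanishes at $0$.

With $\Gamma$ now denoting Euler's gamma function, set

$$
c_m=2\,\Gamma(1+1/m)\,(m-1)^{-1/m},\qquad \Theta=\frac{4\pi\nu_1}{(m-1)c_m}.
$$

Let $v$ be $\gamma^{-1}\Theta\,\partial_1^2W$ multiplied by a smooth cutoff with values in $[0,1]$ that equals $1$ near $0$. We choose the support of the cutoff in the interior of $\mathcal B$, and so small that $\|v\|_\infty\le\varepsilon_0$. Apply Proposition 5.7 to this $v$, and write $F=F_{u_b}$.

**Proposition 5.8.** *We have $F=F_w$ on $[T_0-t_0,T_0]$. As $t\downarrow0$,*

$$
F(T_0+t)=F_w(T_0+t)-\Theta c_m\,t^{M+m}\cos\Big(t^{1-m}+\frac{\pi}{2m}\Big)+o\big(t^{M+m}\big).
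$$

*Proof.* *Step 1: Reduction to a surface integral.* We use Lemma 5.2 with $\tilde w=u_b$, so that

$$
g=\gamma\int_{|\sigma|\le\sigma_0}\int_{\mathcal B}v\,\mathbf 1_{\{P<0\}}\,k\,dx\,d\sigma .
$$

On the support of $v$ we have $|x|\le\sqrt2\,x_1$. There, Proposition 5.7(b) yields

$$
P\ge\tfrac14(x_1+\sigma^m)-t-\tfrac12|t| .
$$

For $t\le0$ it follows that $g=0$, which is the first claim.

For $t>0$, the integrand vanishes unless $x_1+\sigma^m\le6t$. Near the origin, $\{P<0\}=\{x_1<\xi(t,\sigma,x')\}$ with a smooth function

$$
\xi=t-\sigma^m+O\big(|(t,\sigma,x')|^{m+1}\big).
\tag{5.9}
$$

Put $Q_t=\{(\sigma,x'):\sigma^m\le6t,\ |x'|\le6t\}$. For small $t$ we have $\xi\le2t$ on $Q_t$, and

$$
g=\Theta\int_{Q_t}\int_{x_1<\xi}\partial_1^2W\,k\,dx_1\,d(\sigma,x').
$$

One integration by parts in $x_1$ gives $\|g\|=O(t^{\beta-m+d-1})=O(t^{M-1})$. Since $M>m+2$, this means $\|g\|^2=o(t^{M+m})$.

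In $(p,g)$ the kernel $k$ is replaced by $P$, which vanishes at $x_1=\xi$. Two integrations by parts give

$$
(p,g)=-\Theta\,\mathcal I(t)+O\big(t^{\beta+d+1/m}\big),\qquad \mathcal I(t)=\int_{Q_t}(W\partial_1P)\big|_{x_1=\xi}\,d(\sigma,x').
$$

As $\beta+d=M+m$, it remains to evaluate $\mathcal I(t)$.

*Step 2: The surface integral.* Substitute $\sigma=t\tau$ and $x'=t\eta$, and put $X=\xi/t$. Then

$$
t^{-M-m}\,\mathcal I(t)=\iint a\,\cos\big(\xi^{1-m}\big)\,d\tau\,d\eta,\qquad a=X^\beta\zeta(\eta/X)\,\partial_1P\big|_{x_1=\xi}.
$$

The integral extends over the part of the rescaled $Q_t$ where $X>0$.

Fix $R\ge1$. Uniformly for $|\tau|\le R$ and $|\eta|\le6$, formula (5.9) gives $X=1-t^{m-1}\tau^m+O(t^m)$. Hence, as $t\downarrow0$,

$$
a\to\zeta(\eta),\qquad \xi^{1-m}=t^{1-m}+(m-1)\tau^m+O(t).
\tag{5.10}
$$

For $|\tau|\ge R$ we have $|(t,\sigma,x')|\le8|\sigma|$, and $\sigma\to0$ uniformly on $Q_t$. The remainder in (5.9) is smooth, so

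$$
\xi\le t,\qquad\partial_\sigma\xi=-m\sigma^{m-1}(1+O(\sigma)),\qquad\partial_\sigma^2\xi=-m(m-1)\sigma^{m-2}(1+O(\sigma)).
$$

Thus $\xi$ is monotone and concave on each of the ranges $\tau\ge R$ and $\tau\le-R$. Where $\xi>0$, the phase $\xi^{1-m}$ is therefore convex in $\tau$, and

$$
\big|\partial_\tau\xi^{1-m}\big|=(m-1)\,\xi^{-m}\,t\,|\partial_\sigma\xi|\ge cR^{m-1}.
$$

The function $X\mapsto X^\beta\zeta(\eta/X)$ is bounded and Lipschitz on $(0,1]$, uniformly in $\eta$. Also, $\partial_1P|_{x_1=\xi}$ is Lipschitz in $\sigma$. So the supremum and the total variation of $a$ on each range are bounded independently of $t$, $\eta$ and $R$.

We use van der Corput's first derivative test [11, Chapter VIII, §1]: if $\varphi'$ is monotone and $|\varphi'|\ge\lambda$ on an interval, then $|\int ae^{i\varphi}|\le C\lambda^{-1}(\sup|a|+\operatorname{Var}a)$. It shows that the range $|\tau|\ge R$ contributes $O(R^{1-m})$. The same bound holds for the tails of

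$$
\int_{\mathbb R}e^{i(m-1)\tau^m}\,d\tau=c_m\,e^{i\pi/(2m)} .
$$

Using (5.10), and letting first $t\downarrow0$ and then $R\to\infty$, we obtain

$$
t^{-M-m}\,\mathcal I(t)=c_m\cos\Big(t^{1-m}+\frac{\pi}{2m}\Big)+o(1).
$$

Lemma 5.2 completes the proof. ∎

*Proof of Theorem 5.1.* By Proposition 5.7(a), (c), (d) and Proposition 5.8, we have $D>r_0=D(T_0)>0$ on $[0,T_0)$. Since $F_w$ is smooth near $T_0$, there is $\nu\in[\frac12,\nu_1]$ with $F_w'(T_0+t)=-\nu t^M(1+O(t))$. Consequently,

$$
F(T_0+t)=F(T_0)-\frac{\nu}{M+1}\,t^{M+1}(1+o(1))\qquad\text{as }t\downarrow0 .
$$

Every $r<r_0$ close to $r_0$ is thus admissible. From now on let $t=\mathcal T(r)-T_0$. This number is positive, tends to $0$ as $r\uparrow r_0$, and satisfies

$$
c\,t^{M+1}\le r_0-r\le C\,t^{M+1}.
\tag{5.11}
$$

Let $h=2\pi t^m/(m-1)$ be the local period of the oscillation, and put

$$
Z(\lambda)=t^{-M-m}\big(F(\mathcal T(r)+\lambda h)-F_w(\mathcal T(r))\big).
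$$

By Proposition 5.8, uniformly for $\lambda\in[-1,2]$,

$$
Z(\lambda)=-\nu'\lambda-\Theta c_m\cos\Big(t^{1-m}+\frac\pi{2m}-2\pi\lambda\Big)+o(1),\qquad \nu'=\frac{2\pi\nu}{m-1}\le\frac{\Theta c_m}2 .
$$

Since $\mathcal T(r)$ is the first time at which $D=r$, we have $Z(0)\le Z(\lambda)$ on $[-1,0]$. Choosing $\lambda$ in this interval so that the cosine equals $1$ gives $Z(0)\le-\nu'+o(1)$. Choosing $\lambda_1\in(0,1]$ so that the cosine equals $-1$ gives $Z(\lambda_1)\ge\nu'+o(1)$. Finally, $Z(2)=Z(0)-2\nu'+o(1)$. With $T_1=\mathcal T(r)+\lambda_1h$, we conclude for $r$ close to $r_0$ that

$$
D(T_1)>r>D(\mathcal T(r)+2h).
$$

In particular, $D(T)=r$ has a second solution within distance $2h=O(t^m)$ of $\mathcal T(r)$.

Now let $r'=\min_{[0,T_1]}D$. Then $r'\le r<D(T_1)$, so $\mathcal T(r')<T_1$, whereas $\mathcal T(r'')>T_1$ for every $r''<r'$. The minimum is attained in $[\mathcal T(r),T_1]$ and $Z$ is bounded, so $r-r'=O(t^{M+m})$. In particular $r'>0$, and $r'$ is a jump radius.

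By (5.1), we have $(M+m)/(M+1)>2-\kappa$ and $m/(M+1)>1-\kappa$. In view of (5.11), assertions 1 and 2 follow for $r$ close to $r_0$.

It remains to divide the data and the bound by $\gamma$. This multiplies all radii by $1/\gamma$ and leaves the times unchanged. The strict inequalities between the exponents absorb this factor. The new bound $1+\chi+v$ has the stated properties. ∎

## 6. Open problems

Three questions are left open by these constructions.

1. The bound $u_b$ in Theorem 5.1 is arbitrarily close to a constant, but it is not constant. We do not know the largest possible dimension of $\mathcal J(I)$ for constant bounds on a smooth control region.
2. For the heat equation, the Minkowski dimension $1/2$ is approached but not shown to be attained. It is also open whether the Hausdorff dimension of the possibly uncountable set $\mathcal A(I)$ can approach $1/2$ in this setting.
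3. Both constructions use a continuum of inputs. It would be interesting to determine the sharp exponent for finitely many purely time-dependent controls.

## References

Statement numbers in [2] refer to its arXiv version.

[1] S. M. Bates and A. Norton. On sets of critical values in the real line. *Duke Math. J.* 83 (1996), 399–413.

[2] L. Bonifacius and K. Kunisch. Time-optimality by distance-optimality for parabolic control systems. arXiv:1809.01965.

[3] L. Bonifacius and K. Pieper. Strong stability of linear parabolic time-optimal control problems. *ESAIM Control Optim. Calc. Var.* 25 (2019).

[4] L. Bonifacius, K. Pieper, and B. Vexler. Error estimates for space-time discretization of parabolic time-optimal control problems with bang-bang controls. arXiv:1809.04886.

[5] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, 2000.

[6] C. Christof. A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. arXiv:2506.12768.

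[7] A. Domínguez Corella, N. Jork, and S. Volkwein. Differentiability of the value function in control-constrained parabolic problems. arXiv:2412.20310.

[8] V. Guillemin and A. Pollack. *Differential Topology.* Prentice-Hall, 1974.

[9] R. Kaufman. Representation of linear sets as critical sets. *Proc. Amer. Math. Soc.* 25 (1970), 884–889.

[10] S. Qin and G. Wang. Equivalence between minimal time and minimal norm control problems for the heat equation. arXiv:1609.06860.

[11] E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press, 1993.

[12] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264 (1983), 495–515.
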